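# Sharp Learning Rate Threshold for Riemannian Stochastic Gradient Descent on an Objective with Cusps

Claude

*Autonomous unpublished manuscript*

## Abstract

Oowada and Iiduka tested Riemannian stochastic gradient descent (RSGD) on the function $N^{-1}\sum_j|\langle x_j,w\rangle|^{1/2}$ on the sphere, which has an unbounded gradient. We determined when RSGD converges on this problem. For data in general position, a uniform initial point, and a nonincreasing learning rate with $\sum_t\eta_t=\infty$, the iterates converge with positive probability if and only if $\sum_t\eta_t^{4/3}<\infty$. The threshold is the same in every dimension and for constant, increasing, and full batches. As this sum tends to zero, the probability of converging to a local minimizer tends to one. For $\eta_t\propto t^{-\alpha}$, the exact exponent of the convergence rate is $2\alpha/3-1/2$. When the power $1/2$ is replaced by $p$, the exponent $4/3$ becomes $1/((1-p)(2-p))$, and for $p<(3-\sqrt5)/2$ no such learning rate gives convergence. The proofs rest on a Harnack inequality for the density of the iterates.

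**Keywords:** Batch Size; Learning Rate; Non-Lipschitz Optimization; Riemannian Stochastic Gradient Descent

## 1. Introduction

| Study/Theorem | Objective | Batch Size | Learning Rate | Convergence Analysis |
|---|---|---|---|---|
| Bonnabel (2013) | Smooth | Constant | $\sum\eta_t^2<\infty$ | $\operatorname{grad}f(w_t)\to0$ a.s. |
| Oowada and Iiduka (2025) | Retraction smooth | Increasing | Constant and decay | $\min_{t<T}\mathbb E\lVert\operatorname{grad}f(w_t)\rVert^2=O(T^{-1})$ |
| Wu (2026) | Lipschitz gradient | Varying | $\sum\eta_t^2<\infty$ | $\operatorname{grad}f(w_t)\to0$ a.s. |
| Theorem 3 | (1) | Constant, increasing, full | $\sum\eta_t^{4/3}=\infty$ | No convergence, a.s. |
| Theorem 4 | (1) | Constant, increasing, full | $\sum\eta_t^{4/3}<\infty$ | Convergence with probability $\ge1-C\sum\eta_t^{4/3}$ |
| Theorem 5 | (1) | Constant, increasing, full | $t^{-\alpha}$, $\frac34<\alpha\le1$ | Exact rate exponent $\frac{2\alpha}3-\frac12$ |

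*Table 1: Convergence analyses of RSGD. The last three rows are stated for $p=1/2$.*

Riemannian stochastic gradient descent (RSGD) is usually analyzed by balancing descent against sampling noise. In such analyses, increasing the batch size (BS) can replace decreasing the learning rate (LR). Oowada and Iiduka (2025) proved this for a range of schedules. To test it on a function with an unbounded gradient, they introduced the case $p=1/2$ of the problem

$$
\text{minimize}\quad f(w):=\frac1N\sum_{j=1}^N|\langle x_j,w\rangle|^p\quad\text{subject to}\quad w\in\mathrm S^{n-1},\qquad 0<p<1. \tag{1}
$$

Their theorems do not cover (1). Retraction smoothness with constant $L_r$ implies $\|\operatorname{grad}f\|^2\le2L_r(f-\min f)$, which would make the gradient bounded. We therefore ask: **for which LRs does RSGD converge on (1), and does an increasing BS enlarge that set?**

### 1.1 Previous Results and Our Contributions

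**Objective function:** Bonnabel (2013) and Wu (2026) assumed bounded stochastic gradients. Davis et al. (2020) allowed nonsmooth tame functions but required local Lipschitz continuity, which fails at every local minimizer of (1). Objectives like (1) occur in robust subspace recovery and regression, where they are handled by smoothing and reweighting (Lerman and Maunu, 2018; Peng et al., 2022). We analyze the unmodified gradient iteration.

**Learning rate and batch size:** Wu (2026) showed that, for smooth problems, the conditions $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$ suffice for asymptotic stationarity with varying BSs. On (1), these conditions do not ensure convergence even with the full gradient.

**Dynamics:** Kong and Tao (2020) studied chaos in gradient descent with a large LR. Near a cusp, instability is present at every LR: the one-dimensional model is $r\mapsto r-\operatorname{sgn}(r)|r|^{p-1}$ after rescaling. At $p=0$, this is Boole's map (Adler and Weiss, 1973), which Aomoto and Forrester (2000) extended to hyperplane arrangements.

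The closest work is that of Coates et al. (2022) on interval maps with neutral fixed points and singularities. There, finiteness of the invariant measure is decided by a product of two exponents, which corresponds to our $(1-p)(2-p)$. Their results concern one fixed map in one dimension. RSGD composes random, time-dependent maps of a sphere with intersecting singular sets.

**Proof techniques:** Our distortion estimate follows the pattern of Rényi (1957). The norms in Lemma 8 are related to work on boundedness and finite length of products of projections (Bárány et al., 1991; Güntürk and Thao, 2019). Lemma 11 uses the ODE method (Kushner and Clark, 1978).

**Contributions:**

- We prove a Harnack inequality for the law of the iterates, valid for any number of steps and in any dimension.
- We obtain a necessary and sufficient LR condition for convergence with positive probability on (1). To our knowledge, it is the first such condition for a gradient method at non-Lipschitz minimizers.
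- We determine the exact exponent of the almost sure rate of convergence to a local minimizer.

## 2. Preliminaries

Let $\mathrm S=\mathrm S^{n-1}$ with geodesic distance $\operatorname{dist}$, and put $r_j(w)=\langle x_j,w\rangle$. Let $q_{t,j}$ be the fraction of the $b_t$ indices in the minibatch $B_t$ that equal $j$. We call $j$ *sampled* at time $t$ if $q_{t,j}>0$. With $f_{B_t}=\sum_jq_{t,j}|r_j|^p$ and the retraction used by Oowada and Iiduka, RSGD is

$$
w_{t+1}=\frac{w_t-\eta_t\operatorname{grad}f_{B_t}(w_t)}{\|w_t-\eta_t\operatorname{grad}f_{B_t}(w_t)\|}. \tag{2}
$$

The following assumption is in force throughout.

**Assumption 1.**

(I) $N\ge n\ge2$, the $x_j$ are unit vectors, and any $n$ of them are linearly independent.

(II) $w_0$ is uniform on $\mathrm S$. The minibatch indices are i.i.d. uniform and independent of $w_0$, and either $(b_t)$ is bounded or $b_t/\log t\to\infty$. We also allow the full batch $q_{t,j}=1/N$.

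(III) $(\eta_t)$ is deterministic, positive, and nonincreasing, and $\sum_t\eta_t=\infty$.

Condition (I) holds almost surely for uniformly sampled data. Condition (II) includes constant, polynomial growth, and exponential growth BSs.

Let $\mu=\inf\{q_{t,j}:q_{t,j}>0\}$. Then

$$
\mathbb E[\mu^{-1}]<\infty. \tag{3}
$$

This is clear for bounded or full batches. Otherwise, the Chernoff bound gives $\mathbb E[\mu^{-1}]\le2N+N\sum_tb_te^{-b_t/(8N)}<\infty$.

The *singular set* is $Z=\{w:\prod_jr_j(w)=0\}$. A *face* is a nonempty set $Q$ of all points with a given sign vector $(\operatorname{sgn}r_j)_j$. If $J$ is its set of zero signs, then $Q$ is a geodesically convex, relatively open subset of $\mathrm S\cap L$, where $L=\{x_j:j\in J\}^\perp$. Faces of dimension zero are *vertices*. Along a unit-speed geodesic on which $r_j\ne0$,

$$
(|r_j|^p)''=-p(1-p)|r_j|^{p-2}(r_j')^2-p|r_j|^p<0. \tag{4}
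$$

Thus $f|_Q$ is strictly concave and has at most one critical point. We call these finitely many points, including the vertices, *critical*.

Near a vertex $v$, we have $f(w)-f(v)\ge c\operatorname{dist}(w,v)^p-C\operatorname{dist}(w,v)$. Together with (4), this shows that **the local minimizers of $f$ are exactly the vertices**.

We use the notation

$$
\kappa=\frac1{(1-p)(2-p)},\qquad \rho_t=\eta_t^{1/(2-p)},\qquad d_t=\operatorname{dist}(w_t,w_{t+1}).
$$

Note that $\kappa>1$ if and only if $p>p_\star:=(3-\sqrt5)/2$.

Let $\mathbb P_k$ be the law of RSGD restarted at time $k$ from a uniform point, and let $\mathbb P_k^B$ be this law conditioned on all minibatches. Appendix A shows that (2) is almost surely well defined and that the law of the original trajectory from time $k$ onward has the same null sets as $\mathbb P_k$.

## 3. Convergence Analysis

All our results depend on the following lemma. Fix the minibatches and a starting time $k$. For a positive sequence $\sigma=(\sigma_i)$, define

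$$
A_t(\sigma)=\{d_i\le\sigma_i\text{ for }k\le i<t\}.
$$

Let $\varphi_t^\sigma$ be the density of the measure $\mathbb P_k^B(A_t(\sigma),\,w_t\in\cdot\,)$, defined pointwise by the change of variables formula.

**Lemma 2 (Harnack Inequality).** *There are $\sigma_\star\in(0,1/2)$ and $C_\star\ge1$, depending only on $p$ and the data, with the following property. If $\eta_k\le1$ and $\sigma$ is nonincreasing with values in $(0,\sigma_\star]$, then for all $t\ge k$,*

$$
\boxed{\ \varphi_t^{\sigma}(v)\le\exp\!\Big(\frac{C_\star\operatorname{dist}(v,\tilde v)}{\mu\rho_t}\Big)\,\varphi_t^{2\sigma}(\tilde v)\quad\text{whenever}\quad\operatorname{dist}(v,\tilde v)\le\frac{\sigma_t}{C_\star}.\ }
$$

The only randomness in this lemma is the starting point. The proofs of the lemma and of the theorems below are in Appendix C.

### 3.1 Case (i): Constant or Slowly Decaying LR

**Theorem 3.** *If $p\ne p_\star$ and $\sum_t\eta_t^\kappa=\infty$, then almost surely $(w_t)$ does not converge. For $p=p_\star$, the same holds if $\sum_t\eta_t/\log(e+\eta_t^{-1})=\infty$.*

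For $p<p_\star$, every LR in Assumption 1 satisfies the hypothesis.

### 3.2 Case (ii): Rapidly Decaying LR

**Theorem 4.** *Suppose that $\Lambda:=\sum_t\eta_t^\kappa<\infty$.*

*(I) The sequence $(w_t)$ converges with probability at least $1-C\Lambda$. Whatever the value of $\Lambda$, it converges to a local minimizer with positive probability.*

*(II) Almost surely on the event of convergence, the limit is a critical point in $Z$, and $\|\operatorname{grad}f(w_t)\|\to\infty$.*

*(III) For every $\delta>0$, there is $\Lambda_\delta>0$ such that, if $\Lambda\le\Lambda_\delta$, then $(w_t)$ converges to a local minimizer with probability at least $1-\delta$.*

*The constants $C$ and $\Lambda_\delta$ may depend on $p$, the data, and the BS schedule, but not on the LR.*

### 3.3 Case (iii): Power-law LR

**Theorem 5.** *Let $\eta_t=\eta_0(t+1)^{-\alpha}$ with $1/\kappa<\alpha\le1$, and put $\nu=\frac{\alpha}{2-p}-(1-p)>0$. Almost surely on the event that $(w_t)$ converges to a local minimizer $w_\infty$,*

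$$
\operatorname{dist}(w_t,w_\infty)=O(t^{-\nu+\epsilon})\ \text{ for every }\epsilon>0,\qquad\limsup_{t\to\infty}\,t^{\nu}\operatorname{dist}(w_t,w_\infty)=\infty.
$$

## 4. Application to the Square-root Problem

For $p=1/2$, we have $\kappa=4/3$. RSGD almost surely fails to converge with a constant LR or the diminishing LR $\eta_0/\sqrt{t+1}$. It also fails with the square-summable LRs $\eta_0(t+1)^{-\alpha}$, $1/2<\alpha\le3/4$. Among the power-law LRs in Theorem 5, the best rate exponent is $1/6$, attained at $\alpha=1$.

**Why does an increasing BS not help?** Informally, an iterate near a cusp oscillates across it at scale $\eta_t^{2/3}$. By Lemma 2, its law is spread out at that scale. It therefore comes within $\eta_t^2$ of the cusp with probability of order $\eta_t^{4/3}$, and the next step then has length of order one. This mechanism is present for the full gradient, so variance reduction cannot remove it.

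**Gradient norm as a criterion:** By (4), every point at which $\operatorname{grad}f$ exists and vanishes is a local maximizer. By Theorem 4, the gradient norm tends to infinity along almost every convergent run. A small gradient norm therefore does not indicate proximity to a solution of (1).

**Can the probability of convergence be less than one?** It can, however small the LR is.

**Proposition 6.** *Let $p=1/2$, $N=n\ge4$, and let the $x_j$ be orthonormal. Let $b_t=1$ and $\eta_t=\eta_0/(t+1)$ with $0<\eta_0\le1$. Then the probability that $(w_t)$ converges lies strictly between $0$ and $1$.*

## 5. Conclusion

On the square-root problem, RSGD converges with positive probability exactly when $\sum_t\eta_t^{4/3}<\infty$. An increasing BS changes neither this threshold nor the exponent of the convergence rate. These are asymptotic statements with data-dependent constants, so they are compatible with the finite-horizon gains that Oowada and Iiduka observed.

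Two questions remain open. One is the logarithmic gap at the single exponent $p_\star$. The other is whether the probability of convergence in Theorem 4 equals one for almost every dataset.

## Appendix A. One Step of RSGD

We write $|\cdot|$ for the Euclidean norm and $P_L$ for the orthogonal projection onto $L$. In this appendix, $c,C>0$ depend only on $p$ and the data.

Fix $\eta>0$ and a minibatch with weights $(q_j)$. Let $\Omega$ be the set on which $r_j\ne0$ for every sampled $j$. For $w\in\Omega$, with sums over the sampled indices, define

$$
\beta=\eta pf_B(w),\qquad G=\eta p\sum_jq_j\operatorname{sgn}(r_j)|r_j|^{p-1}x_j,\qquad g=G-\beta w=\eta\operatorname{grad}f_B(w),
$$

$$
y=w-g,\qquad s=|g|,\qquad\ell=|y|=\sqrt{1+s^2},\qquad w'=F(w)=y/\ell.
$$

Thus $F$ is one step of RSGD, and $\operatorname{dist}(w,w')=\arctan s$. We also put

$$
a=\min_{q_j>0}|r_j|,\quad\chi=\eta a^{p-1},\quad\rho=\eta^{1/(2-p)},\quad h_j=\eta p(1-p)q_j|r_j|^{p-2},\quad H=\sum_jh_jx_jx_j^\top,
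$$

and $P=I-ww^\top$. A subscript $t$ denotes the value of a quantity at step $t$.

A dot denotes differentiation in a direction $u\perp w$. Let $m=\langle g,u\rangle$. Since $\dot G=-Hu$, $\dot\beta=pm$, and $Hw=(1-p)G$, we obtain

$$
\dot y=(1+\beta)u+Hu+pmw,\qquad\langle\dot y,w\rangle=m,\qquad\langle\dot y,y\rangle=-\beta m-\langle g,Hu\rangle. \tag{5}
$$

**Lemma 7.** *For every sampled $j$,*

$$
\eta\,(cq_j|r_j|^{p-1}-C)\le s\le\chi. \tag{6}
$$

*The map $F$ is a local diffeomorphism on $\Omega$, with Jacobian*

$$
\operatorname{Jac}F=\ell^{-n}\det K,\qquad K=I+\beta P+PHP+gg^\top. \tag{7}
$$

*It is injective on each face of dimension $n-1$, and its image contains $\mathrm S\setminus Z$.*

*Proof.* The upper bound in (6) follows from $g=PG$. By Assumption 1(I) and compactness, there is $\theta_0>0$ such that, for every $w$, the matrix with columns $w$ and $\{x_j:|r_j|\le\theta_0\}$ is injective with least singular value at least $\theta_0$. The other indices contribute $O(\eta)$ to $g$. This proves the lower bound.

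For an oriented orthonormal basis $(u_i)$ of $w^\perp$, the Jacobian equals $\ell^{-n}\det[y,\dot y_1,\dots,\dot y_{n-1}]$. By (5), this matrix has the block form

$$
\begin{pmatrix}1&g^\top\\-g&(1+\beta)I+PHP\end{pmatrix}
$$

on $\mathbb Rw\oplus w^\perp$. Taking the Schur complement gives (7), which is positive.

Finally, $F(w)=v$ if and only if $\langle v,w\rangle>0$ and $w$ is a critical point of $\psi=\log\langle v,\cdot\rangle+\eta f_B$. Fix nonzero signs for the sampled $r_j$. The part of $\{\langle v,\cdot\rangle>0\}$ with these signs is geodesically convex, and $\psi$ is strictly concave there by (4). This proves injectivity.

For $v\notin Z$, use the signs of $v$ and maximize $\psi$ over the closure of this region. A maximizer cannot have a sampled $r_j$ equal to zero, because the derivative of $\psi$ toward $v$ would be $+\infty$. It is therefore a preimage of $v$. ∎

By Lemma 7, a set is null if and only if its preimage under $F$ is null. Hence each $w_k$ has a law equivalent to the uniform law, and it is independent of the later minibatches. This proves the claims at the end of Section 2.

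**Lemma 8 (Adapted Norms).** *Let $(x_j)$ be a nonempty finite family of unit vectors in a Euclidean space $E$.*

*(I) For every $\theta\in(0,1)$, there are $\gamma>0$ and a norm $\Psi$ with $|\cdot|\le\Psi\le2|\cdot|$ such that the following holds for every unit vector $z$ and every subgradient $\zeta\in\partial\Psi(z)$. We have $|\zeta-z|\le\theta$, and whenever $\langle\zeta,x_j\rangle\ne0$, the number $\langle z,x_j\rangle$ has the same sign and modulus at least $\gamma$.*

*(II) There is a norm $\Phi$ such that, for all $u\in E$ and all $h_j\ge0$,*

$$
\Phi\Big(u+\sum_jh_j\langle x_j,u\rangle x_j\Big)\ge\Phi(u)+\sum_jh_j|\langle x_j,u\rangle|. \tag{8}
$$

*Proof.* (I) Let $L$ range over all intersections of the hyperplanes $x_j^\perp$, including $E$. Let $c_0$ be the least nonzero value of $|P_Lx_j|$. Put $\epsilon_{\dim E}=\theta^2/4$, $\epsilon_k=c_0^2\epsilon_{k+1}/36$ for $1\le k<\dim E$, and $\epsilon_0=0$. Define

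$$
\Psi(z)=\max_L\sqrt{1+\epsilon_{\operatorname{codim}L}}\;|P_Lz|.
$$

Suppose that $|z|=1$ and that $L$, of codimension $k$, attains the maximum. Comparison with $E$ gives $|P_Lz|^2\ge(1+\epsilon_k)^{-1}$, so $|z-P_Lz|\le\sqrt{\epsilon_k}$. If $P_Lx_j\ne0$, comparison with $L\cap x_j^\perp$ gives

$$
\frac{\langle P_Lz,x_j\rangle^2}{|P_Lx_j|^2}\ge\frac{\epsilon_{k+1}-\epsilon_k}{1+\epsilon_{k+1}}|P_Lz|^2\ge\frac{\epsilon_{k+1}}8.
$$

Since $\sqrt{\epsilon_k}\le c_0\sqrt{\epsilon_{k+1}}/6$, the number $\langle z,x_j\rangle$ has the sign of $\langle P_Lz,x_j\rangle$ and modulus at least $\gamma:=c_0\sqrt{\epsilon_1}/6$.

The gradient of the term indexed by $L$ is $P_Lz$ multiplied by a number in $[1,1+\epsilon_k]$. It therefore has both required properties. These properties pass to the convex hull of the active gradients, which is $\partial\Psi(z)$.

(II) Let $\Psi^*$ be the dual of one such norm. For $u\ne0$, choose a unit vector $z$ maximizing $\langle u,z\rangle/\Psi(z)$. Then $u/\Psi^*(u)\in\partial\Psi(z)$, so $\langle x_j,u\rangle\langle x_j,z\rangle\ge\gamma|\langle x_j,u\rangle|$ for all $j$. Testing against $z/\Psi(z)$ proves (8) for $\Phi=2\Psi^*/\gamma$. ∎

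**Lemma 9 (Expansion and Distortion).** *There are $s_0\in(0,1)$ and norms $\mathcal N_w$, $w\in\mathrm S$, uniformly equivalent to $|\cdot|$ and independent of $\eta$ and $(q_j)$, with the following property. Suppose that $\eta\le1$, $s\le s_0$, and all positive $q_j$ are at least $\mu$. For $u\perp w$, put $u'=\mathrm dF_w(u)$ and $D=\sum_jh_j|\langle x_j,u\rangle|$. Then*

$$
\mathcal N_{w'}(u')\ge\mathcal N_w(u)+cD,\qquad|\mathrm d(\log\operatorname{Jac}F)_w(u)|\le\frac{CD}{\mu\rho}. \tag{9}
$$

*Proof.* We have $\beta\le1$, $|Hu|\le D$, and

$$
m=\frac1{1-p}\sum_jh_jr_j\langle x_j,u\rangle,\qquad|m|\le\min\Big\{s|u|,\frac D{1-p}\Big\}.
$$

By (5), $|\langle\dot y,y\rangle|\le|m|+sD\le CD$.

**[Expansion]** From (5),

$$
\ell u'=\dot y-\ell^{-2}\langle\dot y,y\rangle y=(1+\beta)u+Hu+e,\qquad|e|\le2|m|+sD.
$$

Take the inner product of the first expression with $u$, and use $\langle y,u\rangle=-m$ and $H\succeq0$. This gives $\ell|u'|\ge(1+\beta)|u|-CsD$. Let $\Phi\le C_1|\cdot|$ be the norm in (8), with $C_1\ge1$. Then

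$$
\ell\Phi(u')\ge(1+\beta)\Phi(u)+D-C_1(2|m|+sD).
$$

Put $\theta=(1-p)/(8C_1)$, $\lambda=\theta/(8C_1)$, and $\Phi_1=|\cdot|+\lambda\Phi$. With $\bar\beta=\eta p\sum_{|r_j|\ge\theta}q_j|r_j|^p$, splitting the sum for $m$ gives

$$
|m|\le\frac{\theta D}{1-p}+\frac{\bar\beta|u|}\theta.
$$

Combining these three inequalities, we obtain for sufficiently small $s_0$

$$
\ell\Phi_1(u')\ge(1+\beta-\bar\beta/4)\Phi_1(u)+\lambda D/2. \tag{10}
$$

Next, take $\Psi$ and $\gamma$ from Lemma 8(I) with parameter $\theta/4$, and require $s_0<\min\{\gamma,\theta/4\}$. Let $\zeta\in\partial\Psi(w')$. Since $|w'-w|\le s$, we have $\operatorname{sgn}(r_j)\langle\zeta,x_j\rangle\ge0$ for every sampled $j$. Since $|\zeta-w|\le\theta/2$, this quantity is at least $|r_j|/2$ when $|r_j|\ge\theta$. Hence $\langle\zeta,G\rangle\ge\bar\beta/2$, and

$$
\ell\Psi(w')=\langle\zeta,y\rangle\le(1+\beta)\Psi(w)-\bar\beta/2\le(1+\beta-\bar\beta/4)\Psi(w). \tag{11}
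$$

Dividing (10) by (11) proves the first inequality in (9) for $\mathcal N_w=\Phi_1/\Psi(w)$.

**[Distortion]** By (7), the derivative to be estimated is $-n\ell^{-2}\langle\dot y,y\rangle+\operatorname{tr}(K^{-1}\dot K)$. Its first term is $O(D)$.

We have $K\succeq I$, $Kw=w$, and $(1+\beta)K^{-1}u=u-K^{-1}(PHu+mg)$. Consequently, $|\langle g,K^{-1}u\rangle|\le CD$. Moreover,

$$
\dot K=pmP+\beta\dot P+(\dot PHP+PH\dot P)+(\dot gg^\top+g\dot g^\top)+P\dot HP,
$$

where $\dot P=-uw^\top-wu^\top$ and $\dot g=-\beta u-Hu-pmw$. The traces of the first four terms against $K^{-1}$ are, respectively,

$$
O(|m|),\qquad0,\qquad-2(1-p)\langle g,K^{-1}u\rangle,\qquad-2\langle\beta u+Hu,K^{-1}g\rangle.
$$

Each is $O(D)$.

For the last term, $K\succeq I+h_j(Px_j)(Px_j)^\top$ gives $\langle Px_j,K^{-1}Px_j\rangle\le(1+h_j)^{-1}$. Thus

$$
|\operatorname{tr}(K^{-1}P\dot HP)|\le\sum_j\frac{2h_j|\langle x_j,u\rangle|}{|r_j|(1+h_j)}.
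$$

Considering $h_j\le1$ and $h_j>1$ separately shows that $|r_j|(1+h_j)\ge(p(1-p)q_j\eta)^{1/(2-p)}\ge c\mu\rho$. This proves the second inequality in (9). ∎

## Appendix B. RSGD near a Face

Let $Q$ be a face with zero set $J$ and subspace $L$. Near $Q$, we use the coordinates

$$
z=\frac{w-P_Lw}{|P_Lw|},\qquad\omega=\frac{P_Lw}{|P_Lw|}.
$$

For nonempty $J$, let $j_J(w)$ be the least index maximizing $|r_j(w)|$ over $j\in J$. Constants in this appendix may also depend on a compact set $Q_0\subset Q$.

**Lemma 10 (Drift Lemma).** *There is a neighborhood $U$ of $Q_0$ such that, for $w\in U\cap\Omega$ and all sufficiently small $\eta$,*

$$
\omega'=\omega-\eta\sum_{i\notin J}q_i\operatorname{grad}\big(|r_i|^p|_Q\big)(\omega)+O(\eta|z|+\eta^2). \tag{12}
$$

*If $J\ne\emptyset$, there are also a function $V\asymp|z|^{2-p}$ and a constant $M$ such that at least one of the following holds:*

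$$
V(w')\le V(w)-\eta\Big(q_{j_J(w)}-\frac1{2N}\Big), \tag{13}
$$

$$
a\le M\rho\quad\text{and}\quad V(w')\le C\chi^{2-p}. \tag{14}
$$

*Proof.* Choose $U$ so that $|P_Lw|\ge1/2$ and the $r_i$, $i\notin J$, stay away from zero. Let $G_J\in L^\perp$ be the part of $G$ with indices in $J$. Then $G-G_J=O(\eta)$ and $P_Ly=(1+\beta)P_Lw-P_L(G-G_J)$. Normalizing gives (12) and

$$
\Delta:=z'-z=-G_J/|P_Ly|+O(\eta),\qquad|\Delta|\le C\chi.
$$

Write $j^*=j_J(w)$. The vectors $(x_j)_{j\in J}$ span $L^\perp$, so $|\langle z,x_{j^*}\rangle|\ge c_1|z|$ for some $c_1\in(0,1]$. Apply Lemma 8(I) in $L^\perp$ to these vectors with $\theta=c_1/4$. Fix $c_2>0$ sufficiently small relative to $c_1$ and $\gamma$.

Suppose first that $|\Delta|<c_2|z|$, and take $\zeta\in\partial\Psi(z')$. Then $\operatorname{sgn}(r_j)\langle\zeta,x_j\rangle\ge0$ for $j\in J$, and this quantity is at least $c_1/2$ for $j=j^*$. Since $|r_{j^*}|\le|z|$,

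$$
\Psi(z')-\Psi(z)\le\langle\zeta,\Delta\rangle\le-c\eta q_{j^*}|z|^{p-1}+C\eta.
$$

As $\Psi(z')\asymp\Psi(z)\asymp|z|$, the mean value theorem gives

$$
\Psi(z')^{2-p}-\Psi(z)^{2-p}\le-c_3\eta q_{j^*}+C\eta|z|^{1-p}.
$$

Setting $V=\Psi(z)^{2-p}/c_3$ and shrinking $U$ yields (13).

Suppose next that $|\Delta|\ge c_2|z|$, so that $|z'|\le C|\Delta|$. If no index in $J$ is sampled, then $V(w')\le C\eta^{2-p}\le\eta/(2N)$, and (13) holds. Otherwise, $a\le|z|\le C\eta a^{p-1}$, and (14) follows. ∎

Put $\tau_t=\sum_{i<t}\eta_i$. For each nonempty $J\subset\{1,\dots,N\}$, the variables $X_t^J=q_{t,j_J(w_t)}-1/N$ are martingale differences bounded by one. For $\epsilon,x>0$,

$$
\mathbb P\Big(\exists\,t'>t:\ \Big|\sum_{i=t}^{t'-1}\eta_iX_i^J\Big|>x+\epsilon(\tau_{t'}-\tau_t)\Big)\le2e^{-2\epsilon x/\eta_t}. \tag{15}
$$

To see this, apply the maximal inequality to the supermartingales $\exp(\pm\lambda\sum\eta_iX_i^J-\frac{\lambda^2}2\sum\eta_i^2)$ with $\lambda=2\epsilon/\eta_t$. The same bound holds under $\mathbb P_k$ for $t\ge k$.

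The next notion is deterministic. An *$\epsilon$-run* is a sequence $(w_t)_{t\ge k}$ satisfying (2), for some weights and some LRs with infinite sum, such that

$$
\chi_t\le\epsilon,\qquad\Big|\sum_{i=t}^{t'-1}\eta_iX_i^J\Big|\le\epsilon(1+\tau_{t'}-\tau_t)\quad\text{for all }t'>t\ge k\text{ and all }J\ne\emptyset.
$$

In particular, $\eta_t,d_t\le\epsilon$. Call $w$ *$\epsilon$-good* if no $\epsilon$-run starting at distance less than $\epsilon$ from $w$ converges to a critical point other than a vertex. The sets of $\epsilon$-good points are closed and increase as $\epsilon$ decreases. Call a point *good* if it belongs to one of them.

**Lemma 11.** *(I) If a trajectory has, for every $\epsilon>0$, a tail that is an $\epsilon$-run, then it converges to a critical point. (II) Almost every point of $\mathrm S$ is good.*

*Proof.* We first establish three facts.

**[Trapping]** Let an $\epsilon$-run start within $\epsilon$ of $Q_0$, where $\epsilon\le1/(2N)$ is small. If $J\ne\emptyset$, sum (13) from the start or from just after the last occurrence of (14). This gives

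$$
V(w_t)\le C\epsilon^{2-p}+\epsilon \tag{16}
$$

up to and including the first exit time from $U$. If $J=\emptyset$, then $z=0$ identically.

**[Tracking]** Let $\Gamma:[0,T]\to Q$ solve $\Gamma'=-\operatorname{grad}(f|_Q)(\Gamma)$, and take $Q_0=\Gamma([0,T])$. Consider an $\epsilon$-run starting within $\epsilon$ of $\Gamma(0)$, until it leaves $U$ or $\tau_t-\tau_k$ exceeds $T$.

In (12), write $q_{t,i}=1/N+X_t^{\{i\}}$. The increments of $\omega_t$ are $O(\eta_t)$, so summation by parts bounds the accumulated contribution of the $X_t^{\{i\}}$ by $C_T\epsilon$. By (16), the accumulated remainder also tends to zero with $\epsilon$. Grönwall's inequality shows that the run stays in $U$ for small $\epsilon$ and that

$$
\max_{\tau_t-\tau_k\le T}\operatorname{dist}\big(w_t,\Gamma(\tau_t-\tau_k)\big)\to0\quad(\epsilon\to0),
$$

uniformly over such runs.

**[Descent curves]** Let $\Gamma_w$ be the descent curve from a noncritical point $w\in Q$. By concavity, its speed is nondecreasing, and $\int|\Gamma_w'|^2\le1$ because $0\le f\le1$. It therefore has a finite lifetime $T(w)$, finite length, and an endpoint $\pi(w)\in\partial Q:=\overline Q\setminus Q$. The set $\partial Q$ is a union of faces of lower dimension. Concavity and the first variation formula also show that the distance between two descent curves in $Q$ is nondecreasing.

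**[Proof of (I)]** Choose a cluster point $v$ whose face $Q$ has the least dimension among all cluster points. If a cluster point $w\in Q$ were noncritical, tracking would make every point of $\Gamma_w$, and hence $\pi(w)$, a cluster point. This contradicts minimality. Thus $v$ is critical and is the only cluster point in $Q$.

Take any sufficiently small closed ball $\mathcal O$ around $v$, so that $\mathcal O\subset U$ and $\mathcal O\cap L\subset Q$. Suppose that the trajectory leaves $\mathcal O$ infinitely often, and consider its first exits after times at which it approaches $v$. By trapping and $d_t\to0$, the exit points accumulate on $\partial\mathcal O\cap L\subset Q\setminus\{v\}$. This is a contradiction, so $w_t\to v$.

**[Proof of (II)]** Let $\mathcal B$ be the set of points that are not good. Vertices are good by trapping. By tracking, a noncritical point $w$ is good whenever $\pi(w)$ is good.

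We show by induction that $\mathcal B\cap Q$ has Hausdorff dimension at most $\dim Q-1$ when $\dim Q\ge1$. If $\dim Q=1$, it contains at most the critical point.

In general, take $w,\tilde w$ in a compact set $Q_0\subset Q$ of noncritical points, with $h=T(\tilde w)-T(w)\ge0$. Monotonicity of distances gives

$$
\operatorname{dist}(w,\tilde w)\le\operatorname{dist}(w,\Gamma_{\tilde w}(h))+Ch\le\operatorname{dist}(\pi(w),\pi(\tilde w))+Ch.
$$

Hence $\mathcal B\cap Q_0$ is a Lipschitz image of a subset of $(\mathcal B\cap\partial Q)\times\mathbb R$, which has dimension at most $\dim Q-1$ by induction. A countable exhaustion by such sets $Q_0$ completes the induction. In particular, $\mathcal B$ is null. ∎

## Appendix C. Proofs of Lemma 2 and the Main Results

### C.1 Proof of Lemma 2

Put $\sigma_\star=\frac13\arctan s_0$. By Lemma 7,

$$
\varphi_t^\sigma(v)=\sum\ \prod_{i=k}^{t-1}\operatorname{Jac}F_i(w_i)^{-1},
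$$

where the sum is over the orbits $(w_k,\dots,w_t)$ with $w_t=v$ and $d_i\le\sigma_i$.

Take one such orbit and move its endpoint at unit speed along the geodesic from $v$ to $\tilde v$. Since the $F_i$ are local diffeomorphisms, this motion lifts locally and uniquely to the whole orbit. Let $u_i$ be the velocity of $w_i$. As long as all $d_i\le3\sigma_\star$, the first inequality in (9) telescopes to

$$
\max_i|u_i|\le C,\qquad\sum_{i=k}^{t-1}D_i\le C.
$$

Each $d_i$ therefore changes by at most $2C\operatorname{dist}(v,\tilde v)\le\sigma_t\le\sigma_i$, provided that $C_\star\ge2C$. By continuity, $d_i\le2\sigma_i$ throughout the lift.

By (6), each $w_i$ then stays in a compact subset of the domain of $F_i$. Its velocity is bounded, so the lift extends to $\tilde v$. Uniqueness of lifts shows that distinct orbits ending at $v$ give distinct orbits ending at $\tilde v$.

Finally, the second inequality in (9) and $\rho_i\ge\rho_t$ show that $\sum_i\log\operatorname{Jac}F_i(w_i)$ changes by at most $C\operatorname{dist}(v,\tilde v)/(\mu\rho_t)$. Summing over the orbits proves the lemma. ∎

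We record two consequences. For $0<\delta,\delta'\le\sigma_t/(2C_\star)$,

$$
\mathbb P_k^B\big(A_t(\sigma),|r_j(w_t)|\le\delta\big)\le C\frac\delta{\delta'}\exp\!\Big(\frac{2C_\star\max\{\delta,\delta'\}}{\mu\rho_t}\Big)\mathbb P_k^B\big(A_t(2\sigma),|r_j(w_t)|\le\delta'\big). \tag{17}
$$

Indeed, rescaling the latitude relative to $x_j^\perp$ maps the first band onto the second. This map has Jacobian comparable to $\delta'/\delta$ and moves points by at most $2\max\{\delta,\delta'\}$. Integrating Lemma 2 gives (17).

Now take $\sigma\equiv\sigma_\star$ and $\delta'=\mu\rho_t$, sum over $j$, and use (3). If $\eta_k$ is at most a constant $\eta_\star$ depending only on $p$ and the data, then

$$
\mathbb P_k\big(A_t(\sigma_\star),\,a_t\le\delta\big)\le C\,\mathbb E[\mu^{-1}]\,\frac\delta{\rho_t}\qquad\text{for all }\delta>0. \tag{18}
$$

For $\delta>\mu\rho_t$, the conditional bound $C\delta/(\mu\rho_t)$ used here is trivial.

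### C.2 Proof of Theorem 3

**Lemma 12.** *Almost surely, if $(w_t)$ converges, then its limit lies in $Z$ and $\eta_t\to0$.*

*Proof.* Convergence implies $s_t\to0$. Suppose that the limit lies in a face $Q$ of dimension $n-1$. Eventually $\beta_t\ge c\eta_t$ and $s_t\le C\eta_t$, so $s_t^2=o(\eta_t)$. By (7), for large $t$,

$$
\log\operatorname{Jac}F_t(w_t)\ge(n-1)\log(1+\beta_t)-ns_t^2/2\ge c\eta_t.
$$

The product of the Jacobians thus tends to infinity.

Fix the minibatches, $Q$, and $k$. Let $W$ be the set of points $w_k$ whose orbit stays in $Q$ and has this property. By Lemma 7, $F_{t-1}\circ\dots\circ F_k$ is injective on $W$, so the integral of its Jacobian over $W$ is at most the volume of $\mathrm S$. Fatou's lemma shows that $W$ is null.

The limit therefore satisfies $r_j=0$ for some $j$. This index is almost surely sampled infinitely often, and $s_t/\eta_t\to\infty$ along those times by (6). Since $s_t\to0$ and $(\eta_t)$ is monotone, $\eta_t\to0$. ∎

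Note that $\chi^{2-p}=\eta(\rho/a)^{1/\kappa}$. As $\eta_t\to0$, direct integration gives

$$
I_t:=\int_0^{\rho_t}\min\{1,\eta_t(\rho_t/a)^{1/\kappa}\}\,da\asymp
\begin{cases}\rho_t\eta_t,&\kappa>1,\\ \rho_t\eta_t\log(1/\eta_t),&\kappa=1,\\ \rho_t\eta_t^\kappa,&\kappa<1.\end{cases} \tag{19}
$$

**Lemma 13.** *Suppose that $\eta_t\to0$. Let $(\sigma_t)$ and $(\lambda_t)$ be positive and eventually nonincreasing, with $\sigma_t\le\sigma_\star$ eventually and $\sigma_t/\rho_t\to\infty$. Put $\delta_t=(\eta_t/\sigma_t)^{1/(1-p)}$. If*

$$
\lambda_tI_t=O(\delta_t)\qquad\text{and}\qquad\sum_t\lambda_t\eta_t=\infty,
$$

*then, almost surely on the event of convergence, $d_t>\sigma_t$ infinitely often.*

*Proof.* It suffices to show that, for every large $k$, convergence together with $A_\infty(\sigma)$ has $\mathbb P_k$-probability zero.

Fix the minibatches and an integer $M\ge1$. Constants may depend on $\mu$ and $M$. The events

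$$
E_t=A_t(2\sigma)\cap\{d_t>2\sigma_t\}
$$

are disjoint. By (6) and $\eta_t=o(\sigma_t)$, there is $c>0$ such that, for large $t$, the inequality $|r_j(w_t)|\le c\delta_t$ for a sampled $j$ forces $d_t>2\sigma_t$. Also, $\delta_t/\rho_t=(\rho_t/\sigma_t)^{1/(1-p)}\to0$. Applying (17) with $\delta'=c\delta_t$ therefore gives, for large $t$,

$$
\mathbb P_k^B\big(A_t(\sigma),\,a_t\le\delta\big)\le C\frac\delta{\delta_t}\,\mathbb P_k^B(E_t)\qquad(0<\delta\le M\rho_t).
$$

The variable $Y_t=\min\{1,\chi_t^{2-p}\}\mathbf 1\{a_t\le M\rho_t\}$ is a nonincreasing function of $a_t$. Integrating over its level sets, we obtain

$$
\lambda_t\,\mathbb E_k^B[Y_t\mathbf 1_{A_t(\sigma)}]\le C\frac{\lambda_tI_t}{\delta_t}\mathbb P_k^B(E_t)\le C\,\mathbb P_k^B(E_t).
$$

Since the $E_t$ are disjoint, $\sum_t\lambda_tY_t<\infty$ almost surely on $A_\infty(\sigma)$, simultaneously for all $M$.

Suppose that such a trajectory converges. By Lemma 12, its limit has a nonempty zero set $J$. Apply Lemma 10 at the limit. For a suitable $M$ and all large $t$,

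$$
\eta_t\Big(X_t^J+\frac1{2N}\Big)\le V(w_t)-V(w_{t+1})+CY_t.
$$

This is immediate in case (13). In case (14), both $V(w_{t+1})$ and $\eta_t$ are $O(Y_t)$.

Multiply by $\lambda_t$ and sum. Since $V\ge0$ and $\lambda_t$ is eventually nonincreasing, the partial sums on the right are bounded above. The weights $\lambda_t\eta_t$ are bounded and have infinite sum, so the strong law for martingales gives

$$
\sum_{i<t}\lambda_i\eta_iX_i^J=o\Big(\sum_{i<t}\lambda_i\eta_i\Big)
$$

for every $J$, $\mathbb P_k$-almost surely. The partial sums on the left thus tend to infinity, which is a contradiction. ∎

We can now prove Theorem 3. By Lemma 12, we may assume that $\eta_t\to0$. Take $\sigma_t=\sigma_\star$, so that $\delta_t\asymp\rho_t\eta_t^\kappa$. For large $t$, choose

$$
\lambda_t=\eta_t^{\kappa-1}\ \ (\kappa>1),\qquad\lambda_t=1/\log(1/\eta_t)\ \ (\kappa=1),\qquad\lambda_t=1\ \ (\kappa<1).
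$$

By (19), Lemma 13 applies in each case. A convergent trajectory cannot have $d_t>\sigma_\star$ infinitely often, so convergence has probability zero. ∎

### C.3 Proof of Theorem 4

Let $\eta_k\le\eta_\star$ and $0<\epsilon\le\sigma_\star$. The inequality $\chi_t>\epsilon$ means that $a_t<(\eta_t/\epsilon)^{1/(1-p)}$. Hence (18) gives

$$
\mathbb P_k\big(A_t(\sigma_\star),\,\chi_t>\epsilon\big)\le C_\epsilon\eta_t^\kappa. \tag{20}
$$

The right side of (15) with $x=\epsilon$ is also at most $C_\epsilon\eta_t^\kappa$. By the Borel–Cantelli lemma, almost every trajectory in $A_\infty(\sigma_\star)$ has, for every $\epsilon$, a tail that is an $\epsilon$-run. By Lemma 11(I), it converges to a critical point.

Every convergent trajectory satisfies $d_t\le\sigma_\star$ from some time $k$ onward. Its limit is thus almost surely critical, and it lies in $Z$ by Lemma 12. Applying (6) with $q_j=1/N$ shows that $\|\operatorname{grad}f(w_t)\|\to\infty$. This proves (II).

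At the first time $t$ with $\chi_t>\epsilon$, the event $A_t(\sigma_\star)$ holds. Summing (15) and (20), we obtain

$$
\mathbb P_k\big((w_t)_{t\ge k}\text{ is not an }\epsilon\text{-run}\big)\le C_\epsilon\sum_{t\ge k}\eta_t^\kappa.
$$

For $k=0$ and $\epsilon=\sigma_\star$, this gives the bound $1-C\Lambda$ in (I). If $\eta_0>\eta_\star$, that bound is trivial after enlarging $C$.

By the definition of an $\epsilon$-good point,

$$
\mathbb P_k(\text{no convergence to a vertex})\le\mathbb P_k(w_k\text{ is not }\epsilon\text{-good})+C_\epsilon\sum_{t\ge k}\eta_t^\kappa.
$$

The first term does not depend on $k$ or the LR, and it tends to zero with $\epsilon$ by Lemma 11(II). Taking $k=0$, and choosing first $\epsilon$ and then $\Lambda_\delta$, proves (III).

For an arbitrary finite $\Lambda$, the right side is less than one for small $\epsilon$ and large $k$. Equivalence with $\mathbb P_k$ gives the remaining claim in (I). ∎

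### C.4 Proof of Theorem 5

**[Lower bound]** For large $t$, take

$$
\sigma_t=\rho_t(t\log t)^{1-p}\asymp t^{-\nu}(\log t)^{1-p},\qquad\lambda_t=t^{\alpha-1}/\log t.
$$

Then $\delta_t=\rho_t/(t\log t)$. Since $\kappa>1$, (19) shows that Lemma 13 applies. Thus $d_t>\sigma_t$ infinitely often, and the triangle inequality proves the claim.

**[Upper bound]** Fix $\epsilon>0$ with $(1+\epsilon)/\kappa<\alpha$, and put $R_t=\eta_tt^{(1+\epsilon)/\kappa}$. By (18) and the Borel–Cantelli lemma, almost every convergent trajectory eventually satisfies $a_t\ge\rho_tt^{-1-\epsilon}$, that is, $\chi_t^{2-p}\le R_t$.

Apply Lemma 10 at $w_\infty$. Also apply (15) with $x=R_t$ and with $1/(4N)$ in place of $\epsilon$; the resulting probabilities are summable. For all large $t'$, if (13) holds at every step in $[t',t)$, then

$$
0\le V(w_t)\le V(w_{t'})+R_{t'}-\frac{\tau_t-\tau_{t'}}{4N}.
$$

Since $\tau_t\to\infty$, case (14) occurs infinitely often. Given a large $t$, let $t'-1$ be its last occurrence before $t$. Then $V(w_{t'})\le CR_{t'}$, so $\tau_t-\tau_{t'}\le CR_{t'}$.

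Because $R_{t'}=o(\tau_{2t'}-\tau_{t'})$, we have $t\le2t'$, and consequently $V(w_t)\le CR_t$. Near a vertex, $V\asymp\operatorname{dist}(\cdot,w_\infty)^{2-p}$. Therefore

$$
\operatorname{dist}(w_t,w_\infty)=O\big(t^{-\nu+\epsilon(1-p)}\big).\qquad∎
$$

### C.5 Proof of Proposition 6

The probability is positive by Theorem 4. To see that it is less than one, put $W_t=-\sum_i\log|r_i(w_t)|$.

If $j$ is sampled, then $s=\frac\eta2|r_j|^{-1/2}(1-r_j^2)^{1/2}$, so $\ell\ge\max\{1,s\}\ge\frac\eta4|r_j|^{-1/2}$. For $i\ne j$, orthogonality gives

$$
|r_i(w')|=(1+\beta)|r_i|/\ell\le6\eta^{-1}|r_j|^{1/2}|r_i|.
$$

Let $\xi_t$ be the indicator that the sampled index is the least one minimizing $|r_i(w_t)|$. The $\xi_t$ are i.i.d. Bernoulli variables with mean $1/n$, independent of $w_0$. Using $|r_j(w')|\le1$ and $n\ge4$, we obtain

$$
W_{t+1}\ge W_t+\frac{n-3}2\log\frac1{|r_j(w_t)|}-n\log\frac6{\eta_t}\ge\Big(1+\frac{\xi_t}{2n}\Big)W_t-n\log\frac6{\eta_t}.
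$$

The product $\Pi_t=\prod_{i<t}(1+\xi_i/(2n))$ almost surely grows exponentially, and

$$
\frac{W_t}{\Pi_t}\ge W_0-n\sum_{i=0}^\infty\frac{\log(6/\eta_i)}{\Pi_{i+1}}.
$$

The series is almost surely finite and independent of $W_0$, whose distribution has unbounded support. Hence $W_t$ grows exponentially with positive probability. On this event, $s_t\to\infty$ along the infinitely many times with $\xi_t=1$, so $(w_t)$ does not converge. ∎
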